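# The Price of Universal Near Minimaxity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Wavelet shrinkage is nearly minimax for many losses at once because those losses are invariant under sign changes of the coefficients. We replace the sign changes by an arbitrary compact group $G$ of orthogonal maps of $\mathbb R^n$. The smallest factor within which one estimator can be minimax for all $G$-invariant norms turns out to be $\nu^{2/3}$, up to powers of $\log n$. Here $1/\nu$ is the correlation that $G$ can create between two independent white noises. The factor is logarithmic for unconditional bases and for matrices, $m^{1/3}$ for $m\times m\times m$ tensors, and $n^{1/3}$ when all norms, or all shift-invariant norms, are allowed. We also find its exponent for Besov bodies. For scales of losses with no symmetry, we prove a converse to the optimal recovery method: universal near minimaxity is possible only if it can be achieved by treating the noise as deterministic.

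## 1.1 Introduction

Many problems of curve, image and matrix estimation reduce to the model
$$y=\theta+\epsilon z,\qquad z\sim N(0,I_n),\qquad \theta\in\Theta. \tag{1}$$
The minimax estimator depends on the loss, yet whoever reports an estimate seldom knows how its error will be measured. Donoho, Johnstone, Kerkyacharian & Picard (1997), hereafter DJKP, showed that one estimator comes within logarithmic factors of minimax for all Besov and Triebel losses. Their argument has three steps.

1. Fix a set $N$, in their case a cube, which contains the noise with high probability.
2. Produce a point of $\Theta$ that differs from $y$ by an element of $N$.
3. Bound its error by a deterministic modulus of continuity, and show that no estimator does much better.

The structure behind this argument is invariance under sign changes. The purpose of this paper is to find out which families of losses can be served by one estimator, what the price is when they cannot, and whether any method succeeds where these three steps fail.

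Write $|x|$ for the Euclidean norm, $\|x\|_\Theta$ for the gauge of $\Theta$, $\operatorname{rms}Z=(EZ^2)^{1/2}$, and $L=1+\log n$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The minimax risk is
$$R_\epsilon(\Theta,\|\cdot\|)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\operatorname{rms}\|\hat\theta-\theta\| .$$

**Definition.** A *scale* $\mathcal S$ is a set of norms on $\mathbb R^n$, closed under positive multiples and under pointwise suprema whenever these are finite. Its members are the *losses*, and their unit balls are the *classes*. The *price of universality* is
$$\kappa(\Theta,\mathcal S)=\inf_{\hat\theta}\ \sup_{\|\cdot\|\in\mathcal S}\ \sup_{\theta\in\Theta}\frac{\operatorname{rms}\|\hat\theta-\theta\|}{R_\epsilon(\Theta,\|\cdot\|)},\qquad \kappa(\mathcal S)=\sup_{\text{classes }\Theta}\kappa(\Theta,\mathcal S).$$
A *noise set* is a closed symmetric convex set $N$ with $\operatorname{rms}\|\epsilon z\|_N\le1$. The *price of optimal recovery* is
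$$\omega(\mathcal S)=\sup_{\text{classes }\Theta}\ \inf_N\ \sup_{\|\cdot\|\in\mathcal S}\frac{\Omega(N;\|\cdot\|,\Theta)}{R_\epsilon(\Theta,\|\cdot\|)},\qquad \Omega(N;\|\cdot\|,\Theta)=\sup_{x\in\Theta\cap N}\|x\|.$$
By rescaling, neither $\kappa(\mathcal S)$ nor $\omega(\mathcal S)$ depends on $\epsilon$.

Let $G$ be a closed subgroup of $O(n)$, and let $\mathcal S_G$ be the scale of $G$-invariant norms. Since norms are even, we assume $-I\in G$. Define
$$\nu=\nu(G)=\max_V\ \frac{\dim V}{E\max_{g\in G}\langle gz_V,z'_V\rangle}, \tag{2}$$
where $V$ runs over the nonzero invariant subspaces and $z_V,z_V'$ are independent standard Gaussian vectors in $V$. Always $1\le\nu\lesssim\sqrt n$. Our chief result is that this number determines both prices.

**Theorem 1** *For every such group $G$:*

*[1] For every invariant class there is one estimator that is within a factor $C\nu^{2/3}L^5$ of minimax for all invariant losses. That is, $\kappa(\mathcal S_G)\lesssim\nu^{2/3}L^5$.*

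*[2] The power of $\nu$ is exact: $\kappa(\mathcal S_G)\gtrsim\nu^{2/3}L^{-1/3}$.*

*[3] Optimal recovery has price $\nu\lesssim\omega(\mathcal S_G)\lesssim\nu L^3$. The upper bound holds with the same noise set for all classes.*

The following values, correct up to powers of $L$, are checked in the Appendix.

| Losses invariant under | $\nu$ | $\kappa$ |
|---|---|---|
| sign changes of coordinates | $1$ | $1$ |
| left and right rotations of $m\times m$ matrices | $1$ | $1$ |
| left rotations of $m\times t$ matrices | $(1+t/m)^{1/2}$ | $(1+t/m)^{1/3}$ |
| rotations of each side of a tensor in $(\mathbb R^m)^{\otimes d}$, $d\ge2$ fixed | $m^{(d-2)/2}$ | $m^{(d-2)/3}$ |
| relabelling the vertices of a weighted graph on $m$ vertices | $\ge m^{1/2}$ | $\ge m^{1/3}$ |
| cyclic shifts | $n^{1/2}$ | $n^{1/3}$ |
| $\pm I$ only (all norms) | $n^{1/2}$ | $n^{1/3}$ |

The next result assumes no symmetry.

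**Theorem 2** *For every scale, $\ \kappa(\mathcal S)/3\le\omega(\mathcal S)\lesssim\kappa(\mathcal S)^2L^3$.*

Polynomial prices occur for the classical smoothness classes too. Let $y$ be the periodized orthogonal wavelet transform of $n=2^{J+1}$ noisy samples, with $\epsilon=n^{-1/2}$. Let $\Theta^\sigma_{p,q}$ be the unit Besov body: its gauge is the $\ell^q$ norm, over levels $j$, of
$$2^{j(\sigma+1/2)}\Big(2^{-j}\sum_k|\theta_{jk}|^p\Big)^{1/p}.$$
Assume the wavelet is regular enough to characterize $B^\sigma_{p,q}$. Let $\mathcal S_{\rm all}$ consist of all norms, and $\mathcal S_{\rm shift}$ of those unchanged by cyclic shifts of the samples.

**Theorem 3** *Let $1\le p,q\le\infty$, $\sigma>\max(1/p,1/4)$, $\bar p=\min(p,2)$, and*
$$\gamma=\frac1{(2+\bar p)(2\sigma+1)-2}.$$
*With constants depending on $\sigma,p,q$ and the wavelet,*
$$n^\gamma L^{-1}\lesssim\kappa(\Theta^\sigma_{p,q},\mathcal S_{\rm shift})\le\kappa(\Theta^\sigma_{p,q},\mathcal S_{\rm all})\lesssim n^\gamma L^{3/2}.$$
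*The upper bound is attained by keeping about $n^{(2+\bar p)\gamma}$ coarse coefficients and hard thresholding the rest.*

**Remarks:**

A sequence of groups admits universal near minimaxity, meaning a price bounded by a power of $L$, if and only if $\nu$ is so bounded. For a finite group this requires $\log|G|\ge n/L^{O(1)}$. That is about one bit of symmetry per coordinate, which is what an unconditional basis provides.

By Theorem 2, whenever any method achieves a logarithmic price on a scale, so does optimal recovery. When the price is polynomial, Theorem 1 shows that optimal recovery can be beaten. It also shows that the exponent 2 in Theorem 2 cannot be lowered below $3/2$.

Our estimators may depend on $\Theta$. This strengthens the lower bounds, but the upper bounds do not give the adaptation over classes that DJKP obtain. The estimator in [1] comes from a minimax theorem, and no fast algorithm is claimed. The powers of $L$ are not optimized.

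The closest earlier work is that of Bickel & Ritov (2003). They asked for rate-optimal estimators that remain efficient when plugged into a family of functionals, and showed that the family cannot be too large. Cai, Low & Zhao (2007) found a logarithmic conflict between global and pointwise loss. Derumigny & Schmidt-Hieber (2023) study the trade-off between bias and variance, which also drives our lower bounds. Positive results for particular families include Schmidt-Hieber (2013), on $L^p$ losses, and Ma & Wu (2015), on unitarily invariant norms. I know of no earlier necessary and sufficient condition for universality, or formula for its price.

For a single loss, the link with optimal recovery is developed by Donoho (1994), Juditsky & Nemirovski (2020) and DeVore et al. (2025). Proposition 1 below belongs to that line and serves only as a tool.

## 1.2 The Sequence Model

Take $\epsilon=1$ unless stated otherwise, and write $R=R_1$. Rescaling and $\Theta/\epsilon\subset\Theta$ give the first inequality below. Testing $x$ against $-x$ gives the second.
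$$R_\epsilon\le\epsilon R\quad(\epsilon\ge1),\qquad\qquad \|x\|\lesssim R\,\max(\|x\|_\Theta,|x|). \tag{3}$$
Randomized estimators are allowed, since averaging out the randomization reduces every convex loss. If $C$ is a contraction, then $\|Cz\|$ has no larger moments than $\|z\|$, for any seminorm.

We use the information bound $I(X;X+\epsilon z)\le E|X|^2/(2\epsilon^2)$ and the entropy formula
$$\log E_Pe^{f}=\sup_Q\{E_Qf-\mathrm{KL}(Q\,|\,P)\}. \tag{4}$$

When $\theta$ has a prior, a *posterior copy* $\theta'$ is a fresh draw from its conditional law given the data. The pair $(\theta',y)$ has the law of $(\theta,y)$. Hence $z'=y-\theta'$ is standard Gaussian, and
$$\theta-E[\theta\mid y]=E[z'-z\mid\theta,y]. \tag{5}$$

For a function $f$ of $z$, let $f=\sum_kf_k$ be its expansion in Hermite degrees, and put
$$P_tf(x)=Ef(tx+\sqrt{1-t^2}\,z)=\sum_kt^kf_k(x).$$
The following is a form of Pisier's $K$-convexity bound (Pisier 1989). The Appendix recalls the proof.

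**Lemma 4** *If $f$ takes values in an $n$-dimensional normed space, then for $0\le t\le1$,*
$$\operatorname{rms}\|P_tf-Ef\|\lesssim tL\operatorname{rms}\|f\|,\qquad \operatorname{rms}\|f_1\|\lesssim L\operatorname{rms}\|f\|.$$

## 1.3 Reduction to an Optimal Recovery Model

### 1.3.1 One loss

**Definition 1** *A random vector $X$ is* noise-like *if $Ee^{\langle u,X\rangle}\le e^{1+|u|^2/2}$ for all $u$.*

**Proposition 1** *For every symmetric convex body $\Theta$ and every norm, there is a noise set $N$ such that $\operatorname{rms}\|X\|_N\le1$ for all noise-like $X$, and*
$$\|x\|\lesssim L\,R(\Theta,\|\cdot\|)\,\max(\|x\|_\Theta,\|x\|_N)\qquad\text{for all }x. \tag{6}$$
*In particular, if $e/s$ is noise-like, then*
$$\operatorname{rms}\|e\|\lesssim L\,R(\Theta,\|\cdot\|)\,(\operatorname{rms}\|e\|_\Theta+s). \tag{7}$$

*Proof.* 1°. Let $X_0$ be noise-like with values in $\Theta$. With fresh noises $z_k$, put $X_{k+1}=E[X_k\mid X_k+2z_k]$. By Jensen's inequality, each $X_k$ is noise-like and lies in $\Theta$. A posterior mean has at most twice the Bayes risk of any estimator, so
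$$E\|X_k-X_{k+1}\|\le2R_2\le4R.$$
Apply (4) with $P$ the law of $X_k$, $Q$ its posterior law, and $f=\langle X_{k+1},\cdot\rangle$. This gives $|X_{k+1}|^2/2\le1+\mathrm{KL}(Q|P)$. By the information bound,
$$E|X_{k+1}|^2\le2+\tfrac14E|X_k|^2.$$
Since $E|X_0|^2\lesssim n$, some $k\lesssim L$ has $E|X_k|^2\le4$. Then $E\|X_k\|\lesssim R$ by (3). Hence $E\|X_0\|\le\rho:=C_0LR$, with $C_0$ absolute.

2°. We use a separation argument, in the spirit of the one Talagrand contributed to Hua, Song & Tudose (2026). Let $\mathcal C$ be the set of finite convex combinations of the functions $x\mapsto e^{\langle u,x\rangle-|u|^2/2}$. For any random $X\in\Theta$, put $t=\sup_{\varphi\in\mathcal C}E\varphi(X)$, so that $1\le t<\infty$. By Jensen's inequality $X/t$ is noise-like, so $E\|X\|\le\rho t$. Thus
$$\inf_{\varphi\in\mathcal C}E\big(\|X\|-\rho\varphi(X)\big)\le0.$$
The laws on $\Theta$ form a compact convex set. The minimax theorem therefore gives one $\varphi\in\mathcal C$ with $\|x\|\le\rho(1+\varphi(x))$ on $\Theta$. We may take $\varphi$ even.

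Let $N_0=\{\log\varphi\le1\}$. Then $\|x\|\le4\rho$ on $\Theta\cap N_0$. Since $\log\varphi$ is convex and $\log\varphi(0)\le0$,
$$\|x\|_{N_0}\le\max(1,\log\varphi(x)).$$
For noise-like $X$ it follows that $E\|X\|_{N_0}^2\le1+E\varphi(X)\le4$. Take $N=2N_0$. □

The proof gives $\|z\|_N$ exponential tails. Intersecting $m$ such sets shows that a scale generated by $m$ norms has $\omega\lesssim L\log(2m)$. A polynomial price can thus arise only for very large families of losses.

### 1.3.2 Many losses: proof of Theorem 2

Given $N$, let $\hat\theta$ minimize $\|y-\cdot\|_N$ over $\Theta$. Then $\hat\theta-\theta\in2\Theta$ and $\|\hat\theta-\theta\|_N\le2\|z\|_N$. So, for all losses simultaneously,
$$\|\hat\theta-\theta\|\le2\max(1,\|z\|_N)\,\Omega(N;\|\cdot\|,\Theta).$$
This gives $\kappa\le3\omega$.

The converse rests on the fact that bias is not random. If it is small in each loss separately, it is small in their supremum.

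Let $K=2\kappa(\mathcal S)$ and fix a class $\Theta$. Define
$$\|x\|_*=\sup_{\|\cdot\|\in\mathcal S}\frac{\|x\|}{R(\Theta,\|\cdot\|)},\qquad\Theta_b=\Theta\cap\{\|x\|_*\le b\}.$$
By (3) the supremum is finite. Hence $\|\cdot\|_*$ is a loss and $\Theta_b$ is a class.

Let $F$ be an estimator for $\Theta_b$, at noise level $M\ge1$, that is within a factor $K$ of minimax for all losses. Fix $\theta\in\Theta_b$ and put $f(z)=F(\theta+Mz)-\theta$. For every loss, (3) gives $\|Ef\|\le KM\,R(\Theta,\|\cdot\|)$. Also, the zero estimator has $\|\cdot\|_*$-risk at most $b$ on $\Theta_b$. Therefore
$$\|Ef\|_*\le KM,\qquad\operatorname{rms}\|f\|_*\le Kb.$$
At noise level 1, use the estimator $\bar F(y)=E_{z'}F(y+\sqrt{M^2-1}\,z')$. Its error is $P_{1/M}f(z)$. By Lemma 4,
$$R_b^*:=R(\Theta_b,\|\cdot\|_*)\le KM+C_1KbL/M.$$
Proposition 1, applied to $\Theta_b$ and $\|\cdot\|_*$, gives a noise set with
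$$\|x\|_*\le C_2LR_b^*\,\max\big(\|x\|_\Theta,\ \|x\|_*/b,\ \|x\|_N\big).$$
We may assume $C_1,C_2\ge1$. Choose $M=4C_1C_2KL^2$ and $b=4C_2LKM$, so that $C_2LR_b^*\le b/2$. For $x\ne0$ the maximum then cannot be attained by its middle entry. Hence $\|x\|_*\le b/2\lesssim K^2L^3$ on $\Theta\cap N$, as required. □

## 1.4 The Noise Set of a Group

Write
$$\|x\|_u=\max_{g\in G}\langle gu,x\rangle,\qquad w(u)=E\|z\|_u.$$
Then $w$ is an invariant norm with $w(u)\ge\sqrt{2/\pi}\,|u|$, and the denominator in (2) is $Ew(z_V)$. In particular, a maximizing $V$ of dimension $k$ satisfies
$$\nu\le(\pi/2)\sqrt k. \tag{8}$$
The Gaussian Poincaré inequality gives $\operatorname{rms}\|z\|_u\le2w(u)$. Using the estimator $y$, we get
$$R(\Theta,\|\cdot\|_u)\le2w(u)\qquad\text{for every }\Theta. \tag{9}$$
When a seminorm such as $\|\cdot\|_u$ is used as a loss, add $\delta|\cdot|$ and let $\delta\to0$.

We need a substitute for projections on a few coordinates. For a probability measure $\mu$ on $G$, put $T_\mu=\int g\,d\mu(g)$, and let $H(\mu)$ be the Kullback–Leibler divergence of $\mu$ from Haar measure. Define
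$$\mathcal T_h=\{T_\mu:H(\mu)\le h\},\qquad \|x\|_G=\sup_{h\ge1}\ \sup_{T\in\mathcal T_h}\frac{|Tx|}{\sqrt h}.$$
For sign changes, fixing $k$ signs costs $k\log2$ and yields the projection on $k$ coordinates. Since $H$ is convex and translation invariant,
$$T\in\mathcal T_h,\ U\in\operatorname{conv}G\quad\Longrightarrow\quad TU\in\mathcal T_h. \tag{10}$$
By (4), for Haar distributed $g$,
$$\log Ee^{\langle u,gx\rangle}\le\sup_{H\ge0}\big(|u|\,\|x\|_G\sqrt{H+1}-H\big)\le1+\tfrac14|u|^2\|x\|_G^2. \tag{11}$$

The first lemma bounds the effective dimension of $T_\mu$ by its entropy. It is a relative of the lemma of Chang (2002) on large Fourier coefficients. Here $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 5** *If $H(\mu)=H$, then $w(T_\mu^{\top}v)\le\sqrt{2H}\,|v|$ for all $v$, and $\|T_\mu\|_F^2\le2\nu^2L^2H$.*

*Proof.* Write $T=T_\mu$. Each $gT^\top$ is the mean of a measure with divergence $H$. So (4) gives, for $t>0$,
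$$t\max_g\langle gT^\top v,z\rangle\le H+\log\int e^{t\langle gv,z\rangle}dg.$$
The right side has mean at most $H+t^2|v|^2/2$. Optimizing over $t$ proves the first claim.

Let $A=\int gT^\top Tg^{-1}dg$. It is positive semidefinite, commutes with $G$, and has trace $\|T\|_F^2$. By invariance and the first claim,
$$Ew(Az)\le Ew(T^\top Tz)\le\sqrt{2H}\,\|T\|_F.$$
Let $a_1\ge a_2\ge\cdots$ be the positive eigenvalues of $A$. The spectral subspace $V_i$ for $[a_i,\infty)$ is invariant and has dimension at least $i$. Moreover, $a_i$ times the projection on $V_i$ equals $AC$ for a contraction $C$. Hence
$$a_i\,i/\nu\le a_iEw(z_{V_i})\le Ew(Az).$$
Summing over $i$ gives $\|T\|_F^2\le\nu L\sqrt{2H}\,\|T\|_F$. □

The second lemma replaces the operation of selecting the coefficients above a threshold $\rho$.

**Lemma 6** *For every $b\in\mathbb R^n$ and $\rho>0$ there is a measure $\mu$, depending measurably on $b$, with*
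$$H(\mu)\le|b|^2/(2\rho^2),\qquad\|b-T_\mu b\|_G\le\sqrt2\,\rho.$$

*Proof.* Let $g$ be Haar distributed, observe $Y=gb+\rho z$, and let $g'$ be a posterior copy of $g$. Then $Y=g'b+\rho z'$ with $z'$ standard Gaussian. Let $\mu$ be the law of $g^{-1}g'$. Convexity and invariance of $H$ give
$$H(\mu)\le I(g;g')\le I(g;Y)\le|b|^2/(2\rho^2).$$
Since $z$ is independent of $g$, we have $b-T_\mu b=\rho\,E\,g^{-1}z'$. So for every $u$,
$$\langle u,b-T_\mu b\rangle=\rho E\langle gu,z'\rangle\le\rho\,w(u).$$
Take $u=T^\top v$ with $T\in\mathcal T_h$ and $|v|=1$, and use Lemma 5. □

For an $n\times n$ matrix $X$, define the seminorm
$$\Gamma(X)=\sup_{h\ge1}\ \sup_{T,T'\in\mathcal T_h}\frac{|\operatorname{tr}(TXT'^\top)|}{h}.$$
Then $\Gamma(xx^\top)=\|x\|_G^2$. By (10), for all $U\in\operatorname{conv}G$ and all vectors $b,b'$,
$$\|(I-U)b\|_G^2\le\|(I-U)b'\|_G^2+4\,\Gamma(bb^\top-b'b'^\top). \tag{12}$$
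Lemma 5 gives $\Gamma(I)\le2\nu^2L^2$. The third lemma, proved in the Appendix, says that fluctuations are of order $\nu$ only.

**Lemma 7** *If $\xi,\eta$ are centered and jointly Gaussian, each with covariance at most $I$, then $E\,\Gamma(\xi\eta^\top-E\xi\eta^\top)\lesssim\nu L^4$.*

**Proof of Theorem 1 [3].** By Lemma 7 and the bound on $\Gamma(I)$, we have $\operatorname{rms}\|z\|_G\lesssim\nu L^2$. So $\{\|x\|_G\le C\nu L^2\}$ is a noise set. For an invariant class and loss, apply (7) to $e=gx$ with $g$ Haar distributed. By (11),
$$\|x\|\lesssim LR\,(\|x\|_\Theta+\|x\|_G),$$
and the upper bound follows.

For the lower bound, let $V$ attain (2), let $k=\dim V$, and let $\Theta$ be the Euclidean ball of radius $\sqrt n$. Let $N$ be any noise set. We have $P(|z_V|^2\ge k/4)\ge1/2$. Three uses of Markov's inequality then give an $x\in V$ with
$$k/4\le|x|^2\le9k,\qquad\|x\|_N\le3,\qquad w(x)\le9k/\nu.$$
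Thus $x/3\in\Theta\cap N$. For the loss $\|\cdot\|_x$ we get $\Omega\ge k/12$, whereas $R\le18k/\nu$ by (9). □

## 1.5 Invariant Losses: Upper Bounds

An estimator need not stay inside $\Theta$. By allowing it into $K\Theta$, we can reduce its squared bias to $1/K$ per direction, on average. The correction below has the one-step form used in debiasing (Zhang & Zhang 2014).

**Lemma 8** *Let $\theta$ have a prior on $\Theta$, let $y=\theta+z$ and $y_*=\theta+z_*$ be independent observations, and put $m=E[\theta\mid y]$. For each $K\ge1$ there is an orthogonal projection $B$, depending only on the prior, such that*
$$E\big[(I-B)(\theta-m)(\theta-m)^\top(I-B)\big]\preceq I/K,\qquad \operatorname{rms}\|m+B(y_*-m)-\theta\|_\Theta\lesssim KL.$$

*Proof.* Let $\Sigma=E(\theta-m)(\theta-m)^\top$, and let $B$ be its spectral projection for $[1/K,\infty)$. The first claim is immediate.

The Jacobian of $m$ is $\operatorname{Cov}(\theta\mid y)$. Gaussian integration by parts gives $\Sigma=EA_\theta$, where $A_\theta=E_z[m(\theta+z)z^\top]$. Now $A_\theta z$ is the degree-one part of $z\mapsto m(\theta+z)$, a function with values in $\Theta$. Lemma 4 and averaging over $\theta$ give $\operatorname{rms}\|\Sigma z\|_\Theta\lesssim L$.

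Since $B=K\Sigma C$ for a contraction $C$, we get $\operatorname{rms}\|Bz\|_\Theta\lesssim KL$. By (5), also $\operatorname{rms}\|B(\theta-m)\|_\Theta\lesssim KL$. The error is $(m-\theta)+B(\theta-m)+Bz_*$, and its first term lies in $2\Theta$. □

For $G=\{\pm I\}$ this suffices: the bias has length about $\sqrt{n/K}$, which equals $K$ at $K=n^{1/3}$. For larger groups, a bias that is small on average may be large in a few unknown places. We use fresh data to find those places, and correct again there.

### 1.5.1 Proof of Theorem 1 [1]

Fix an invariant class $\Theta$. Put $K=\nu^{2/3}$, $\rho=2LK$ and $s=\lceil L\rceil$.

1°. *Reductions.* We allow ourselves $2s+3$ independent observations at noise level 1. They are denoted $y_t,y_t'$ for $0\le t\le s$, and $y_*=\theta+z_*$. By sufficiency they are equivalent to one observation at level $\epsilon=(2s+3)^{-1/2}$. Since $R_1\le R_\epsilon/\epsilon$ and $\kappa(\mathcal S_G)$ does not depend on $\epsilon$, it is enough to find an estimator with
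$$E\big[\|\hat\theta-\theta\|^2/R(\Theta,\|\cdot\|)^2\big]\lesssim K^2L^8 \tag{13}$$
for every pair $(\theta,\|\cdot\|)$ in $\Theta\times\mathcal S_G$.

It is further enough to achieve (13) on average under each finitely supported prior on such pairs. Indeed, separation in finite dimensions then gives (13), with twice the constant, for any finite set of pairs simultaneously. Each pair defines a convex set of estimators, which by Fatou's lemma is closed in $L^2$ of the law of the data at $\theta=0$. The set for $(0,|\cdot|)$ is bounded. By weak compactness, all these sets have a common point.

So fix such a prior. The construction uses only the marginal law of $\theta$.

2°. *Construction.* Let $\mathcal F_t$ be generated by the observations and random draws used before round $t$. At the start of round $t$ we hold an $\mathcal F_t$-measurable $U_t\in\operatorname{conv}G$, with $U_0=I$.

1. Apply Lemma 8 to the conditional law of $\theta$ given $\mathcal F_t$, with observation $y_t$. This yields $B_t$ and $m_t$. Put $Q_t=U_t(I-B_t)$ and $b_t=Q_t(\theta-m_t)$.
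2. Draw a posterior copy $\theta_t'$ given $(\mathcal F_t,y_t,y_t')$. Put $b_t'=Q_t(\theta_t'-m_t)$, which is observable.
3. Let $T_t$ be the operator of Lemma 6 for $b_t'$ and $\rho$. Put $U_{t+1}=T_tU_t$.

Let $D_t=U_t-U_{t+1}$ for $t<s$, and $D_s=U_s$. These operators sum to $I$. The estimator is
$$\hat\theta=\sum_{t=0}^sD_t\big(m_t+B_t(y_*-m_t)\big).$$
Its error is $e=Az_*-r$, where
$$A=\sum_{t\le s}D_tB_t,\qquad r=\sum_{t<s}(I-T_t)b_t+b_s.$$
Each $D_t$ has norm at most 2 in every invariant norm. With Lemma 8 this gives
$$\|A\|_{\rm op}\lesssim L,\qquad\operatorname{rms}\|e\|_\Theta\lesssim KL^2. \tag{14}$$

3°. *The vectors $b_t$ shrink.* By Lemma 8,
$$E|b_t'|^2=E|b_t|^2\le E\|U_t\|_F^2/K.$$
By Lemmas 5 and 6, and because $\nu^2=K^3$,
$$\|U_{t+1}\|_F^2\le\|T_t\|_F^2\le\nu^2L^2|b_t'|^2/\rho^2=K|b_t'|^2/4.$$
Hence $E|b_s|^2\le4^{-s}n\le1$. Note that $\|b_s\|_G\le|b_s|$.

4°. *The operator chosen for $b_t'$ also works for $b_t$.* Condition on $\mathcal F_t$, so that $Q_t$ is a fixed contraction, and drop the index $t$. Put $\zeta=Q(y'-\theta)$ and $\zeta'=Q(y'-\theta')$. Then $b+\zeta=b'+\zeta'$, so
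$$bb^\top-b'b'^\top=W'-W,\qquad W=(\zeta\zeta^\top-QQ^\top)+b\zeta^\top+\zeta b^\top.$$
Here $W'$ is formed in the same way from $(b',\zeta')$, and has the same law as $W$.

By (5), $b$ is a conditional expectation of the difference of two Gaussian vectors. Each has covariance $QQ^\top$, and they and the conditioning variables are independent of $\zeta$. Jensen's inequality and Lemma 7 therefore give $E\Gamma(W)\lesssim\nu L^4$. By (12) and Lemma 6,
$$E\|(I-T_t)b_t\|_G^2\lesssim\rho^2+\nu L^4\lesssim K^2L^4.$$
Summing over the rounds,
$$\operatorname{rms}\|r\|_G\lesssim KL^3. \tag{15}$$

5°. *Conclusion.* Condition on everything except $z_*$. This fixes $\theta$, the loss, $r$ and $A$. Let $g$ be an independent Haar element. By (11), the vector $ge/(\|r\|_G+\|A\|_{\rm op})$ is noise-like. The loss and the class are invariant, so (7) gives, conditionally,
$$E\|e\|^2\lesssim L^2R(\Theta,\|\cdot\|)^2\big(E\|e\|_\Theta^2+\|r\|_G^2+\|A\|_{\rm op}^2\big).$$
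Divide by $R(\Theta,\|\cdot\|)^2$, average, and use (14) and (15). This proves (13). □

## 1.6 Invariant Losses: Lower Bounds

We prove Theorem 1 [2]. The losses $\|\cdot\|_\theta$ force a universal estimator to correlate with $\theta$, while the loss $\|\cdot\|_\Theta$ forces it to be small. A class spanned by a random codebook makes these demands conflict.

Put $K=\kappa(\mathcal S_G)\ge1$ and $\tau=8K/\nu$. If $\tau>1/4$ there is nothing to prove, so assume $\tau\le1/4$. Let $V$ attain (2), and let $k=\dim V$. By (8), $\tau^2k\ge1$.

Let $\xi_1,\dots,\xi_M$ be independent copies of $\tau z_V$, where
$$M=\lceil n^{30}e^{4\tau^2k}\rceil,\qquad\text{so that}\quad\log M\lesssim\tau^2kL.$$
Let $\Theta$ be the convex hull of the orbits $G\xi_i$ and the Euclidean ball of radius $1/n$. Let $h_\Theta$ be its support function and $\varrho$ its Euclidean radius. Give $\theta$ the uniform prior on the $\xi_i$, and put $m=E[\theta\mid y]$.

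1°. *A consequence of universality.* Fix the codebook, and let $F$ be within a factor $2K$ of minimax for all invariant losses. By (9),
$$E_{\xi_i}\langle F,\xi_i\rangle\ge|\xi_i|^2-4Kw(\xi_i).$$
Since $R(\Theta,\|\cdot\|_\Theta)\le1$, also $\operatorname{rms}\|F\|_\Theta\le3K$. Therefore
$$\frac1M\sum_i\big(|\xi_i|^2-4Kw(\xi_i)\big)\le E\langle F,\theta\rangle=E\langle F,m\rangle\le3K\operatorname{rms}h_\Theta(m).$$
The outer terms do not involve $F$. Over the random codebook, the left side has mean $\tau^2k-4K\tau k/\nu=\tau^2k/2$. From now on all expectations include the codebook, and so
$$\tau^2k/2\le3K\operatorname{rms}h_\Theta(m). \tag{16}$$

2°. *The posterior mean is almost linear.* This is a soft covering calculation (compare Wyner 1975). Only the projection of the data on $V$ matters for $m$, so take $y,z\in V$. Write $m=\beta y+\Delta$, with $\beta=\tau^2/(1+\tau^2)$, and let $\ell_\xi(y)=e^{\langle\xi,y\rangle-|\xi|^2/2}$. Changing measure to a standard Gaussian $y$, independent of the codebook,
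$$E|\Delta|=E_0\Big|\frac1M\sum_i(\xi_i-\beta y)\,\ell_{\xi_i}(y)\Big|.$$
For fixed $y$ the summands are independent. They are centered, because $\beta y$ is the posterior mean for the prior $\tau z_V$. Their second moment is at most
$$E\,e^{|\xi|^2}(|\xi|^2+k)\le k\,Ee^{2|\xi|^2}=k(1-4\tau^2)^{-k/2}\le k\,e^{4\tau^2k}.$$
Hence $E|\Delta|\le n^{-14}$.

By Gaussian concentration, every fixed $L^p$ norm of $\varrho$ is $\lesssim\tau\sqrt{kL}\lesssim n$. Also $|\Delta|\le2\varrho+|z|$. So
$$E\varrho^2|\Delta|^2\le(E|\Delta|)^{1/2}(E\varrho^4|\Delta|^3)^{1/2}\lesssim n^{-7/2}.$$
It follows that $\operatorname{rms}h_\Theta(\Delta)\lesssim1/n\le\tau^4k$.

3°. *The linear part is small.* First, $h_\Theta(\theta)\le\varrho^2$, and $\operatorname{rms}\varrho^2\lesssim\tau^2kL$. Next,
$$h_\Theta(z)\le\max_i\|\xi_i\|_z+|z|/n.$$
Given $z$, each $\|\xi_i\|_z$ has mean $\tau w(z)$ and is a $\tau|z|$-Lipschitz function of a standard Gaussian vector. Also $\operatorname{rms}w(z)\lesssim Ew(z)=k/\nu$. Thus
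$$\operatorname{rms}h_\Theta(z)\lesssim\tau k/\nu+\tau\sqrt{k\log M}+1\lesssim\tau^2kL.$$
Since $\beta\le\tau^2$, steps 2° and 3° give $\operatorname{rms}h_\Theta(m)\lesssim\tau^4kL$.

By (16), $1\lesssim K\tau^2L=64K^3L/\nu^2$. This completes the proof of Theorem 1. □

## 1.7 Consequences for Curve Estimation

We prove Theorem 3. Put $K=n^\gamma$ and $\Theta=\Theta^\sigma_{p,q}$. Choose a level $j$ with $d=2^j\asymp K^{2+\bar p}$. The definition of $\gamma$ gives
$$\epsilon\,d^{\,\sigma+1/2}\asymp K. \tag{17}$$
Since $\sigma>1/(2+\bar p)$, we have $j\le J$ for large $n$.

### 1.7.1 Upper bound

Keep the coefficients at levels up to $j$. At finer levels, hard threshold at $\lambda\epsilon$, where $\lambda=C\sqrt L$ and $C=C(\sigma)$ is large. The errors $e_I$ are independent, and $|e_I-\epsilon z_I|\le\lambda\epsilon$. So $e-Ee$ is sub-Gaussian with constant $\lesssim\lambda\epsilon$.

At the finer levels we also have
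$$|e_I|\le|\theta_I|+\epsilon|z_I|\,1\{|z_I|>\lambda/2\}.$$
With (17), this gives $\operatorname{rms}\|e\|_\Theta\lesssim K\sqrt L$. At those levels, moreover, $|Ee_I|\le\min(|\theta_I|,\lambda\epsilon)+\epsilon/n$. The coarser levels are unbiased. Since $\bar p(\sigma+1/2)>1$,
$$|Ee|^2\lesssim\epsilon^2+(\lambda\epsilon)^{2-\bar p}\sum_{l>j}2^{\,l-l\bar p(\sigma+1/2)}\lesssim L\,\epsilon^2\,d\,K^{-\bar p}\asymp L\,\epsilon^2K^2.$$
Thus $e/(C'\epsilon K\sqrt L)$ is noise-like. By (7), $\operatorname{rms}\|e\|\lesssim KL^{3/2}R_\epsilon(\Theta,\|\cdot\|)$ for every norm.

### 1.7.2 Lower bound

Measure all vectors in units of $\epsilon$. Split level $j$ into $k$ equal blocks. In each block, independently, give one uniformly chosen coordinate the value $\pm a$, with a random sign. All other coordinates are zero. Take
$$k\asymp K^2,\quad a=cL^{-1/2}\quad(p\le2);\qquad\qquad k=d,\quad a=c/K\quad(p>2).$$
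By (17), $\theta\in\Theta$ when $c$ is small. In both cases $|\theta|^2=ka^2\gtrsim K^2/L$.

The posterior mean has coordinates $m_i=a\sinh(ay_i)/\sum_{i'}\cosh(ay_{i'})$, where the sum runs over the block of $i$. Since $a\lesssim L^{-1/2}$,
$$\operatorname{rms}\max_i|m_i|\lesssim a^2\sqrt L\,k/d=|\theta|^2\sqrt L/d.$$

Suppose $F$ is within a factor $\kappa\ge1$ of minimax for all shift-invariant losses. We use two kinds of loss, each maximized over the $n$ cyclic shifts.

- The loss obtained from $|\langle u,\cdot\rangle|$, with $|u|=1$, has minimax risk $\lesssim\sqrt L$, as the estimator $y$ shows. Hence $E\langle F,\theta\rangle\ge|\theta|^2-C\kappa\sqrt L\,|\theta|$.
- The loss obtained from $\|\cdot\|_\Theta$ is bounded on $\Theta$, because the sequence norm is equivalent to the translation-invariant Besov norm (Meyer 1990). Hence $\operatorname{rms}\|F\|_\Theta\lesssim\kappa$. By (17), the $\ell^1$ norm of $F$ at level $j$ has rms $\lesssim\kappa d/K$.

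Since $E\langle F,\theta\rangle=E\langle F,m\rangle$, we obtain
$$|\theta|^2-C\kappa\sqrt L\,|\theta|\lesssim\kappa\,|\theta|^2\sqrt L/K.$$
Therefore $\kappa\gtrsim\min(|\theta|,K)/\sqrt L\gtrsim K/L$. □

## 1.8 Appendix

**Proof of Lemma 4.** Normalize so that $\operatorname{rms}\|f\|=1$. By John's theorem, $\operatorname{rms}\|f_k\|\le\sqrt n$ for all $k$. Choose an integer $1\le r\lesssim L$ with $2^r\ge\sqrt n$, and let $Q(t)=\sum_{k\le r}t^kf_k$. For $|t|\le1/2$,
$$\operatorname{rms}\|P_tf-Q(t)\|\le2\sqrt n\,|t|^{r+1}\le2|t|.$$
Since $P_t$ is a contraction, $\operatorname{rms}\|Q(t)\|\le2$ on this interval. Bernstein's inequality for polynomials gives $\operatorname{rms}\|Q'(t)\|\lesssim r$ for $|t|\le1/4$. Both claims follow, because $Q(0)=Ef$ and $Q'(0)=f_1$, and the case $t>1/4$ is trivial. □

**Proof of Lemma 7.** 1°. We first show that, for $h\ge1$ and $0<\delta\le2$, the covering numbers in operator norm satisfy
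$$\log\mathcal N(\mathcal T_h,\delta)\lesssim hL/\delta^2. \tag{18}$$
The sampling idea is that of Maurey's empirical method; compare Croot & Sisask (2010).

Let $T_{\mu_1},\dots,T_{\mu_M}$ be $\delta$-separated, with $H(\mu_i)\le h$. Choose $i$ uniformly, and draw $r=\lceil CL/\delta^2\rceil$ independent elements from $\mu_i$. The matrix Hoeffding inequality (Tropp 2012) says that their average deviates from $T_{\mu_i}$ by $\delta/2$ or more with probability at most $2ne^{-cr\delta^2}$. So $i$ can be recovered with probability at least $1/2$. The sample carries information at most $rh$ about $i$, and Fano's inequality gives (18).

For $\delta<1/n$, use the volume bound $n^2\log(3/\delta)$ instead. It follows that
$$\int_0^\infty\sqrt{\log\mathcal N(\mathcal T_h,\delta)}\,d\delta\lesssim\sqrt h\,L^{3/2}.$$

2°. Krahmer, Mendelson & Rauhut (2014, Theorem 3.1), together with Dudley's bound, give the following. If a symmetric set $\mathcal A$ of matrices has Frobenius radius $d_F$, operator radius $d_{\rm op}$, and entropy integral $\mathcal J$ in operator norm, then for standard Gaussian $\zeta$,
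$$E\sup_{A\in\mathcal A}\big|\,|A\zeta|^2-E|A\zeta|^2\big|\lesssim(\mathcal J+d_{\rm op})(\mathcal J+d_F).$$
Write $\xi=Q_1\zeta$ and $\eta=Q_2\zeta$ with contractions $Q_1,Q_2$, and take $\mathcal A=\mathcal T_hQ_1+\mathcal T_hQ_2$. Then $d_{\rm op}\le2$ and $\mathcal J\lesssim\sqrt h\,L^{3/2}$. By Lemma 5, $d_F\lesssim\nu L\sqrt h$. Since $\mathcal T_h=-\mathcal T_h$, polarization gives
$$E\sup_{T,T'\in\mathcal T_h}\big|\langle T\xi,T'\eta\rangle-E\langle T\xi,T'\eta\rangle\big|\lesssim h\nu L^3.$$
Divide by $h$ and sum over dyadic $h\le2n$. The values $h\ge n$ contribute at most $(|\xi||\eta|+n)/n$, whose mean is at most 2. □

**The table.** For sign changes, the invariant subspaces are the coordinate subspaces, and $\nu=\pi/2$.

For a finite group, take $V=\mathbb R^n$ and bound the maximum of $|G|$ Gaussian variables. This gives $\nu\ge\sqrt{n/(2\log|G|)}$. Together with (8), it accounts for the last three rows.

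For left rotations, the invariant subspaces are $\mathbb R^m\otimes W$, with $t'=\dim W\le t$. The maximum in (2) is the nuclear norm of $ZZ'^\top$, for independent $m\times t'$ Gaussian matrices $Z,Z'$. Its mean is of order $\min(m,t')\sqrt{m\max(m,t')}$.

For tensors, including matrices ($d=2$), the action is irreducible. Rotating the first side alone already gives an expected maximum of order $m^{1+d/2}$. Conversely, $\langle gz,z'\rangle$ is multilinear in the $d$ factors of $g$. Its maximum is therefore at most twice the maximum over a $1/(2d)$-net of the operator-norm ball in each factor. The product of these nets has $e^{O_d(m^2)}$ points, so the expected maximum is $O_d(m^{1+d/2})$.

## 1.9 References

Bickel, P. J. & Ritov, Y. (2003), 'Nonparametric estimators which can be "plugged-in"', *Annals of Statistics* **31**, 1033–1053.

Cai, T. T., Low, M. G. & Zhao, L. H. (2007), 'Trade-offs between global and local risks in nonparametric function estimation', *Bernoulli* **13**, 1–19.

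Chang, M.-C. (2002), 'A polynomial bound in Freiman's theorem', *Duke Mathematical Journal* **113**, 399–419.

Croot, E. & Sisask, O. (2010), 'A probabilistic technique for finding almost-periods of convolutions', *Geometric and Functional Analysis* **20**, 1367–1396.

Derumigny, A. & Schmidt-Hieber, J. (2023), 'On lower bounds for the bias-variance trade-off', *Annals of Statistics* **51**, 1510–1533.

DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. & Siegel, J. W. (2025), 'Optimal recovery meets minimax estimation', arXiv:2502.17671.

Donoho, D. L. (1994), 'Statistical estimation and optimal recovery', *Annals of Statistics* **22**, 238–270.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. & Picard, D. (1997), Universal near minimaxity of wavelet shrinkage, *in* 'Festschrift for Lucien Le Cam', Springer, pp. 183–218.

Hua, D., Song, A. & Tudose, S. (2026), 'On Talagrand's convexity conjecture', arXiv:2605.10908.

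Juditsky, A. & Nemirovski, A. (2020), 'On polyhedral estimation of signals via indirect observations', *Electronic Journal of Statistics* **14**, 458–502.

Krahmer, F., Mendelson, S. & Rauhut, H. (2014), 'Suprema of chaos processes and the restricted isometry property', *Communications on Pure and Applied Mathematics* **67**, 1877–1904.

Ma, Z. & Wu, Y. (2015), 'Volume ratio, sparsity, and minimaxity under unitarily invariant norms', *IEEE Transactions on Information Theory* **61**, 6939–6956.

Meyer, Y. (1990), *Ondelettes et Opérateurs I*, Hermann, Paris.

Pisier, G. (1989), *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press.

Schmidt-Hieber, J. (2013), 'On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$', arXiv:1303.3118.

Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* **12**, 389–434.

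Wyner, A. D. (1975), 'The common information of two dependent random variables', *IEEE Transactions on Information Theory* **21**, 163–179.

Zhang, C.-H. & Zhang, S. S. (2014), 'Confidence intervals for low dimensional parameters in high dimensional linear models', *Journal of the Royal Statistical Society, Series B* **76**, 217–242.
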